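\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CI}{\mathcal{C}^{CI}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Stochastic monotonicity in both components and the singular mass of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a $2$-copula which is stochastically increasing in both components.
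We prove that its absolutely continuous part has mass at least $\frac{\pi^2}{12}(1-\rho(C))$, where $\rho$ is Spearman's rho, and that the constant $\pi^2/12$ is optimal.
In particular, the upper Fr\'echet--Hoeffding bound is the only singular copula in this class.
With monotonicity in one component only, singular copulas attain every $\rho\in(0,1]$.
We also determine all possible limits of the singular mass along sequences in the class which converge uniformly to $C$, and we characterize those $C$ for which every such sequence converges in total variation.
\end{abstract}

\section{Introduction}

A monotone influence of one random variable on another restricts how their joint distribution can spread its mass.
For continuous random variables $X$ and $Y$ with copula $C$, the variable $Y$ is \emph{stochastically increasing} in $X$ exactly when $C$ is concave in its first argument.
If the influence is mutual, then $C$ is concave in each argument.
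Such copulas are called \emph{conditionally increasing} \citep{MS} or \emph{componentwise concave} \citep{DP}, and we write $\CI$ for their class.

\citet{SS} established two rigidity properties of copulas which are stochastically increasing in the first component.
The upper Fr\'echet--Hoeffding bound $C^+$ is the only completely dependent one (their Remark~4.5), and uniform convergence of such copulas entails weak convergence of almost all conditional distributions (their Proposition~3.6).
We ask how far these two statements can be pushed.
Can complete dependence be relaxed to singularity, and can weak conditional convergence be strengthened to convergence in total variation?

The first statement has since been quantified by the inequality $\xi\le\rho$ between Chatterjee's and Spearman's rank correlations; see \citet{AR} and, under weaker hypotheses, \citet{R}.
This does not address singularity, because singular copulas can have small $\xi$.
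The closest earlier result known to us is due to \citet{TSF}, who showed that $C^+$ is the only singular extreme value copula.
Extreme value copulas form a subclass of $\CI$ \citep{G}, and their analysis rests on the Pickands representation.
Among all copulas, by contrast, singularity is typical in the sense of Baire category \citep{DFT}.

Under monotonicity in one component, a classical example answers both questions in the negative (Example~\ref{ex:onesided}).
Our purpose is to give sharp answers in $\CI$.
Let $s(C)$ be the mass of the singular part of $C$.
Theorem~\ref{thm:bound} states that every $C\in\CI$ satisfies
\begin{equation}\label{eq:main}
 1-s(C)\ \ge\ \frac{\pi^2}{12}\,\bigl(1-\rho(C)\bigr)
 \qquad\text{and}\qquad
 s(C)\ \le\ \rho_N(C),
\end{equation}
where $\rho_N$ is the correlation of the normal scores.
Thus the result of \citet{TSF} holds in all of $\CI$, in quantitative form.

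In the opposite direction, Theorem~\ref{thm:relax} shows that the limits of $s(C_n)$, along sequences $C_n\in\CI$ converging uniformly to $C$, fill precisely the interval $[0,S(C)]$, where
\[
 S(C)=s(C)+\int_{(0,1)^2}\min\Bigl\{\partial_{12}C,\ \sqrt{\partial_{11}C\,\partial_{22}C}\Bigr\}\dd\lambda
\]
and the integrand involves only the absolutely continuous parts of the derivatives.
From this we deduce in Theorem~\ref{thm:sharp} that $\pi^2/12$ is the best constant in \eqref{eq:main}.
The same quantity settles the second question: by Theorem~\ref{thm:tv}, uniform convergence to $C$ within $\CI$ implies convergence in total variation if and only if $S(C)=0$.

We borrow several tools from analysis.
The bounds \eqref{eq:main} depend on the rank-one theorem of \citet{A}, and Theorem~\ref{thm:tv} depends on the Calder\'on--Zygmund inequality.
The semicontinuity argument follows the pattern of \citet{GS}.
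Perturbation by rapid one-dimensional oscillations is the basic step in the theory of laminates, which \citet{CFM} applied to separately convex functions.

Section~\ref{sec:prelim} fixes the notation and states the analytic tools.
Section~\ref{sec:bound} proves \eqref{eq:main}.
Section~\ref{sec:relax} constructs copulas with large singular mass, and Section~\ref{sec:sharp} uses them to prove the optimality of the constant.
Section~\ref{sec:tv} treats convergence in total variation.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\Omega=(0,1)^2$, $\lambda$ for planar Lebesgue measure, $\Pi(u,v)=uv$ and $C^+(u,v)=\min\{u,v\}$.
The symbols $\Phi$ and $\varphi$ denote the standard normal distribution function and density.
If $(U,V)$ has distribution function $C$, then
\begin{align}
 1-\rho(C)&=6\,\E(U-V)^2=12\int_\Omega (C^+-C)\dd\lambda, \label{eq:rho}\\
 1-\rho_N(C)&=1-\E\bigl[\Phi^{-1}(U)\Phi^{-1}(V)\bigr]
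 =\int_{\R^2}(C^+-C)(\Phi(x),\Phi(y))\dd x\dd y. \label{eq:rhoN}
\end{align}
In each line, the first equality may serve as the definition and the second is Hoeffding's covariance formula.

The class $\CI$ is convex and closed under uniform convergence.
For $C\in\CI$, the distributional derivatives
\[
 \alpha_C:=-\partial_{11}C,\qquad \beta_C:=-\partial_{22}C,\qquad \mu_C:=\partial_{12}C
\]
are nonnegative, so they are Radon measures on $\Omega$.
Here $\mu_C$ is the probability measure with distribution function $C$.
Conversely, mollification shows that a continuous function on $[0,1]^2$ belongs to $\CI$ if it has the boundary values of a copula and these three distributions are nonnegative.
If $C_n\to C$ uniformly in $\CI$, the three measures converge as distributions.
Being nonnegative, they then converge when tested against any function in $C_c(\Omega)$.

\begin{definition}
For $C\in\CI$, let $a_C,b_C,c_C$ be the Lebesgue densities of the absolutely continuous parts of $\alpha_C,\beta_C,\mu_C$.
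For any copula $C$, the \emph{singular mass} $s(C)$ is the total mass of the singular part of $\mu_C$, and $C$ is \emph{singular} if $s(C)=1$.
\end{definition}

We drop the index $C$ when no confusion can arise.
Note that $s$ is affine in $C$.
The following theorem is due to \citet{A}; a short proof was given by \citet{MV}.

\begin{theorem}[Rank-one theorem]\label{thm:alberti}
Let $f:\Omega\to\R^2$ be locally of bounded variation, and let $D^sf$ be the singular part of its distributional derivative.
Then the density of $D^sf$ with respect to $|D^sf|$ is a matrix of rank one at $|D^sf|$-almost every point.
\end{theorem}

The second tool is needed only in Section~\ref{sec:tv}.
We write $\|\cdot\|$ for the total variation norm of a measure.

\begin{proposition}\label{prop:cz}
There is a constant $\kappa_0$ with the following property.
Let $f\in C_c(\R^2)$ have second derivatives which are finite measures, and let $g$ be the density of the absolutely continuous part of $\partial_{12}f$.
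Then, for all $t,w>0$,
\[
 \lambda(|g|>t)\le\frac{\kappa_0}{t}\Bigl(w\,\|\partial_{11}f\|+\frac1w\,\|\partial_{22}f\|\Bigr).
\]
\end{proposition}

\begin{proof}
For smooth $f$ and $w=1$, this follows from the weak type $(1,1)$ of the singular integral operator $\Delta f\mapsto\partial_{12}f$; see Chapters~II and~III of \citet{St}.
The area-preserving substitution $(u,v)\mapsto(\sqrt w\,u,v/\sqrt w)$ gives arbitrary $w$.
For general $f$, mollify.
This does not increase the right-hand side, and the mixed derivatives of the mollifications converge to $g$ almost everywhere.
Fatou's lemma completes the proof.
\end{proof}

\section{A lower bound for the absolutely continuous mass}\label{sec:bound}

We first recall why one monotonicity assumption is not enough.
For $n=2$, the following copula describes the autoregression with Bernoulli noise considered by \citet{An}.

\begin{example}\label{ex:onesided}
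Let $U$ be uniform on $[0,1]$, let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of $U$, and let $D_n$ be the copula of $(U,(U+J)/n)$.
It is stochastically increasing in the first component, it is concentrated on $n$ segments, and $\rho(D_n)=1/n$.
Convex combinations with $C^+$ give singular copulas, stochastically increasing in the first component, with any prescribed $\rho\in(0,1]$.
Moreover, $D_n=\Pi$ on the lines $v=j/n$.
Hence $D_n\to\Pi$ uniformly, but not in total variation.
\end{example}

Concavity in both components changes the picture, because singular mass can then occur only together with curvature in both coordinate directions.
The next quantity records how much of the mass of $C$ is accompanied by such curvature.

\begin{definition}
Put $H(a,b,c):=\min\{c,\sqrt{ab}\}$ for $a,b,c\ge0$.
The \emph{relaxed singular mass} of $C\in\CI$ is
\[
 S(C):=s(C)+\int_\Omega H(a_C,b_C,c_C)\dd\lambda .
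\]
\end{definition}

Clearly $s(C)\le S(C)\le1$.
The function $H$ is an infimum of linear forms:
\begin{equation}\label{eq:H}
 H(a,b,c)=\inf_{\theta\in[0,1],\ w>0}\Bigl[(1-\theta)c+\frac\theta2\Bigl(wa+\frac bw\Bigr)\Bigr].
\end{equation}
Accordingly, for Borel functions $\theta:\Omega\to[0,1]$ and $w:\Omega\to(0,\infty)$, we set
\[
 L_{\theta,w}(C):=\int_\Omega(1-\theta)\dd\mu_C+\frac12\int_\Omega\theta w\dd\alpha_C+\frac12\int_\Omega\frac\theta w\dd\beta_C .
\]

\begin{lemma}\label{lem:dual}
Let $C\in\CI$, and let $\tilde a,\tilde b,\tilde c$ be the densities of $\alpha,\beta,\mu$ with respect to $\sigma:=\alpha+\beta+\mu$.
Then
\begin{equation}\label{eq:S}
 S(C)=\int_\Omega H(\tilde a,\tilde b,\tilde c)\dd\sigma\le L_{\theta,w}(C)
\end{equation}
for all $\theta$ and $w$ as above.
Furthermore, $S(C)$ is the infimum of $L_{\theta,w}(C)$ over all such pairs with $\theta\in C_c(\Omega)$ and $w$ continuous.
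In particular, $S$ is upper semicontinuous on $\CI$ with respect to uniform convergence.
\end{lemma}

\begin{proof}
The gradient of $C$ is bounded, and its derivative is the matrix-valued Radon measure
\[
 \begin{pmatrix}-\tilde a&\tilde c\\ \tilde c&-\tilde b\end{pmatrix}\sigma ,
\]
whose variation has the same null sets as $\sigma$.
Theorem~\ref{thm:alberti} yields $\tilde c^{\,2}=\tilde a\tilde b$ almost everywhere with respect to the singular part $\sigma^s$.
Hence $\int H(\tilde a,\tilde b,\tilde c)\dd\sigma^s=\int\tilde c\dd\sigma^s=s(C)$.
Since $H$ is positively homogeneous, the absolutely continuous part of $\sigma$ contributes $\int H(a,b,c)\dd\lambda$.
This proves the equality in \eqref{eq:S}, and the inequality follows from \eqref{eq:H}.

For $N\in\mathbb N$, let $w_N$ be $(\tilde b/\tilde a)^{1/2}$ truncated to $[1/N,N]$, with $w_N=N$ where $\tilde a=0$.
Then $m_N:=\frac12(w_N\tilde a+\tilde b/w_N)$ converges pointwise to $(\tilde a\tilde b)^{1/2}$.
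Let $\theta_N$ be the indicator function of $\{m_N<\tilde c\}\cap[1/N,1-1/N]^2$.
The integrand $(1-\theta_N)\tilde c+\theta_Nm_N$ is at most $\tilde c$ and converges to $H(\tilde a,\tilde b,\tilde c)$.
Thus $L_{\theta_N,w_N}(C)\to S(C)$.

For fixed $N$, approximate $\theta_N$ and $w_N$ $\sigma$-almost everywhere by continuous functions with values in $[0,1]$ and $[1/N,N]$, the former supported in one compact subset of $\Omega$.
Dominated convergence gives the formula for the infimum.
Finally, $L_{\theta,w}$ is continuous on $\CI$ whenever $\theta\in C_c(\Omega)$ and $w$ is continuous, so $S$ is an infimum of continuous functions.
\end{proof}

For weights of the form $w(u,v)=h(u)/h(v)$, the functional $L_{1,w}$ can be computed explicitly.

\begin{proposition}\label{prop:h}
Let $h:[0,1]\to\R$ be continuous and concave with $h(0)=h(1)=0$, and suppose that $h$ is positive and twice continuously differentiable on $(0,1)$.
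Then every $C\in\CI$ satisfies
\[
 1-S(C)\ \ge\ \frac12\int_\Omega(C^+-C)(u,v)\left(\frac{|h''(u)|}{h(v)}+\frac{|h''(v)|}{h(u)}\right)\dd u\dd v .
\]
\end{proposition}

\begin{proof}
Let $\Gamma(t,u):=\min\{t,u\}-tu$ be the Green function of the unit interval.
Every continuous concave function $f$ on $[0,1]$ with $f(0)=f(1)=0$ has the representation
\[
 f(t)=\int_{(0,1)}\Gamma(t,u)\,(-f'')(\mathrm du).
\]
For $v\in(0,1)$, let $\alpha_v$ be the negative second derivative of $C(\cdot,v)$ on $(0,1)$, so that $\alpha_C(\mathrm du,\mathrm dv)=\alpha_v(\mathrm du)\dd v$.
We apply the representation to $h$ and to $t\mapsto C(t,v)-tv$.
By the symmetry of $\Gamma$ and Tonelli's theorem,
\begin{align*}
 \int_{(0,1)}h\dd\alpha_v&=\int_0^1|h''(t)|\,\bigl(C(t,v)-tv\bigr)\dd t,\\
 h(v)&=\int_0^1|h''(t)|\,\bigl(C^+(t,v)-tv\bigr)\dd t .
\end{align*}
Subtracting, dividing by $h(v)$ and integrating over $v$ gives
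\[
 \int_\Omega\frac{h(u)}{h(v)}\dd\alpha_C=1-\int_\Omega(C^+-C)(u,v)\,\frac{|h''(u)|}{h(v)}\dd u\dd v .
\]
The same identity holds for $\beta_C$ with the roles of $u$ and $v$ exchanged.
Now use \eqref{eq:S} with $\theta=1$ and $w(u,v)=h(u)/h(v)$.
\end{proof}

Two choices of $h$ give the main result of this section.

\begin{theorem}\label{thm:bound}
Every $C\in\CI$ satisfies
\[
 1-s(C)\ \ge\ 1-S(C)\ \ge\ \frac{\pi^2}{12}\bigl(1-\rho(C)\bigr)
 \qquad\text{and}\qquad
 s(C)\le S(C)\le\rho_N(C).
\]
In particular, $C^+$ is the only singular copula in $\CI$.
\end{theorem}

\begin{proof}
For $h(t)=\sin\pi t$, the bracket in Proposition~\ref{prop:h} equals
\[
 \pi^2\left(\frac{\sin\pi u}{\sin\pi v}+\frac{\sin\pi v}{\sin\pi u}\right)\ge2\pi^2,
\]
and the first bound follows from \eqref{eq:rho}.
For $h=\varphi\circ\Phi^{-1}$, we have $h''=-1/h$, so the bracket equals $2/(h(u)h(v))$.
The substitution $u=\Phi(x)$, $v=\Phi(y)$ and \eqref{eq:rhoN} yield $1-S(C)\ge1-\rho_N(C)$.
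If $s(C)=1$, then $\rho(C)=1$, and $C=C^+$ by \eqref{eq:rho}.
\end{proof}

\begin{remark}\label{rem:frechet}
The second bound is attained for every value of $\rho_N$ in $[0,1]$, since the Fr\'echet copula $F_r:=rC^++(1-r)\Pi$ has $s(F_r)=\rho_N(F_r)=r$.
For $r<1$, its convex combinations with the Gaussian copula of correlation $r$ lie in $\CI$, have $\rho_N=r$, and realize every singular mass in $[0,r]$.
\end{remark}

The bound has a counterpart for the Markov product $*$.
Let $R(C)$ be the maximal correlation of $C$, that is, the norm of its Markov operator $T_C$ on the functions in $L^2([0,1])$ with mean zero.

\begin{corollary}
If $C_1,\dots,C_n\in\CI$, then
\[
 s(C_1*\dots*C_n)\le R(C_1)\cdots R(C_n),
\]
with equality if all factors are of the form $F_r$.
\end{corollary}

\begin{proof}
The product $C:=C_1*\dots*C_n$ lies in $\CI$ by Corollary~4.1 of \citet{SS}, applied to the factors and to their transposes.
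Since $\Phi^{-1}$ has mean zero and norm one,
\[
 s(C)\le\rho_N(C)=\bigl\langle\Phi^{-1},T_{C_1}\cdots T_{C_n}\Phi^{-1}\bigr\rangle\le R(C_1)\cdots R(C_n).
\]
The case of equality follows from $F_r*F_{r'}=F_{rr'}$ and $R(F_r)=r$.
\end{proof}

\section{Singular mass under uniform convergence}\label{sec:relax}

We now show that all of the mass counted by $S(C)$ can be made singular, up to an arbitrarily small loss, by an arbitrarily small perturbation within $\CI$.

\begin{theorem}\label{thm:relax}
Let $C\in\CI$ and $t\in\R$.
There is a sequence $C_n\in\CI$ with $C_n\to C$ uniformly and $s(C_n)\to t$ if and only if $0\le t\le S(C)$.
In that case, the singular part of each $C_n$ can be taken to lie on finitely many segments of positive slope.
\end{theorem}

The proof has two steps.
The first one smooths $C$ while preserving its margins and its concavity.
For $0<\eta<1/2$, let $\Omega_\eta:=(\eta,1-\eta)^2$.

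\begin{lemma}\label{lem:smooth}
Let $C\in\CI$.
There are absolutely continuous copulas $C_\eta\in\CI$, $0<\eta<1/4$, such that $|C_\eta-C|\le2\eta$, the function $C_\eta$ is twice continuously differentiable on $\Omega_\eta$, and
\[
 \liminf_{\eta\to0}\int_{\Omega_\eta}H(a_{C_\eta},b_{C_\eta},c_{C_\eta})\dd\lambda\ \ge\ S(C).
\]
\end{lemma}

\begin{proof}
For $x\in[0,\eta)$, consider the grid $Z_x:=\bigl((x+\eta\mathbb Z)\cap[0,1]\bigr)\cup\{0,1\}$.
Let $C_{x,y}$ be the bilinear interpolation of $C$ on $Z_x\times Z_y$.
This checkerboard copula is absolutely continuous and within $2\eta$ of $C$.
It lies in $\CI$, because linear interpolation and convex combinations preserve concavity.
All three properties pass to the average
\[
 C_\eta:=\frac1{\eta^2}\int_0^\eta\!\!\int_0^\eta C_{x,y}\dd x\dd y .
\]
If $u\in(\eta,1-\eta)$ and $x$ is uniformly distributed, the grid points adjacent to $u$ are $u-t$ and $u-t+\eta$, with $t$ uniform on $[0,\eta)$.
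Their interpolation weights are $1-t/\eta$ and $t/\eta$.
Consequently, on $\Omega_\eta$, the function $C_\eta$ is the convolution of $C$ with the probability density
\[
 k_\eta(u,v):=\eta^{-2}(1-|u|/\eta)^+(1-|v|/\eta)^+ .
\]
Its second derivatives there are the convolutions of $-\alpha_C$, $-\beta_C$ and $\mu_C$ with $k_\eta$, and these are continuous.
With the notation of Lemma~\ref{lem:dual}, formula \eqref{eq:H} gives, for $z\in\Omega_\eta$,
\[
 H(a_{C_\eta},b_{C_\eta},c_{C_\eta})(z)\ge\int_\Omega k_\eta(z-z')\,H(\tilde a,\tilde b,\tilde c)(z')\dd\sigma(z').
\]
The integral of the right-hand side over $\Omega_\eta$ is at least $\int_{\Omega_{2\eta}}H(\tilde a,\tilde b,\tilde c)\dd\sigma$, which tends to $S(C)$ by \eqref{eq:S}.
\end{proof}

The second step concentrates curvature, and with it mass, on closely spaced parallel segments.

\begin{lemma}\label{lem:fold}
Let $D\in\CI$ be absolutely continuous, and twice continuously differentiable on an open set $O\subseteq\Omega$.
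For every $\varepsilon>0$, there is $D'\in\CI$ with $|D'-D|\le\varepsilon$ and
\[
 s(D')>\int_OH(a_D,b_D,c_D)\dd\lambda-\varepsilon,
\]
whose singular part lies on finitely many segments of positive slope.
\end{lemma}

\begin{proof}
Write $a,b,c$ for the continuous versions of $a_D,b_D,c_D$ on $O$.
The function $H(a,b,c)$ vanishes outside the open set $O':=\{z\in O: a(z)b(z)c(z)>0\}$.
Fix $q\in(0,1)$.
For $z\in O'$, the constants $m:=qH(a,b,c)(z)$ and $w:=\sqrt{a(z)/b(z)}$ satisfy
\begin{equation}\label{eq:room}
 mw<a,\qquad m/w<b,\qquad m<c,
\end{equation}
as well as $m>q^2H(a,b,c)$, on every sufficiently small closed disc around $z$.
Take $q$ close to $1$ and apply Vitali's covering theorem.
We obtain finitely many disjoint closed discs $B_i\subset O'$, constants $m_i,w_i>0$ satisfying \eqref{eq:room} on $B_i$, and smooth functions $0\le\chi_i\le1$ supported in $B_i$, such that
\begin{equation}\label{eq:vitali}
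 \sum_im_i\int\chi_i\dd\lambda>\int_OH(a,b,c)\dd\lambda-\varepsilon .
\end{equation}

Let $\psi$ be the $1$-periodic function with $\psi(t)=t(t-1)/2$ on $[0,1]$.
It is Lipschitz continuous, and $\psi''=1-\sum_{j\in\mathbb Z}\delta_j$.
Put $\ell_i(u,v):=\sqrt{w_i}\,u-v/\sqrt{w_i}$ and
\[
 P_k:=\frac1{k^2}\sum_im_i\,\chi_i\,\psi(k\ell_i),\qquad k\in\mathbb N .
\]
Let $\nu_{i,k}$ be length measure on the lines $\{k\ell_i\in\mathbb Z\}$, multiplied by their spacing $1/(k|\nabla\ell_i|)$.
The product rule gives the distributional Hessian
\[
 \nabla^2P_k=\sum_im_i\chi_i\begin{pmatrix}w_i&-1\\-1&1/w_i\end{pmatrix}(\lambda-\nu_{i,k})+E_k\,\lambda .
\]
Here $E_k$ collects the terms containing derivatives of the $\chi_i$.
It vanishes outside the discs, and it is uniformly $O(1/k)$ because $\psi$ and $\psi'$ are bounded.
On $B_i$, the function $D':=D+P_k$ therefore satisfies
\begin{align*}
 -\partial_{11}D'&=\bigl(a-m_iw_i\chi_i+O(1/k)\bigr)\lambda+m_iw_i\chi_i\,\nu_{i,k},\\
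 -\partial_{22}D'&=\bigl(b-m_iw_i^{-1}\chi_i+O(1/k)\bigr)\lambda+m_iw_i^{-1}\chi_i\,\nu_{i,k},\\
 \partial_{12}D'&=\bigl(c-m_i\chi_i+O(1/k)\bigr)\lambda+m_i\chi_i\,\nu_{i,k}.
\end{align*}
By \eqref{eq:room} and compactness, these measures are nonnegative for large $k$.
As $D'=D$ outside the discs, we conclude that $D'\in\CI$.
The singular part of $\mu_{D'}$ is $\sum_im_i\chi_i\nu_{i,k}$.
Its mass is a Riemann sum which converges to the left-hand side of \eqref{eq:vitali} as $k\to\infty$.
Since $P_k\to0$ uniformly, every sufficiently large $k$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
If $C_n\to C$ uniformly in $\CI$, then Lemma~\ref{lem:dual} yields
\[
 \limsup_{n\to\infty} s(C_n)\le\limsup_{n\to\infty} S(C_n)\le S(C).
\]
Conversely, let $C_\eta$ be as in Lemma~\ref{lem:smooth}, and obtain $C_\eta'$ from it by Lemma~\ref{lem:fold} with $O=\Omega_\eta$ and $\varepsilon=\eta$.
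Both families converge uniformly to $C$ as $\eta\to0$.
We have $s(C_\eta)=0$, while $s(C_\eta')\to S(C)$ by the two lemmas and the upper bound just proved.
Convex combinations of $C_\eta$ and $C'_\eta$ produce every limit in $[0,S(C)]$.
\end{proof}

\section{Optimality of the constant}\label{sec:sharp}

The Fr\'echet copulas satisfy $s=\rho$, which might suggest that $s\le\rho$ throughout $\CI$.
This is false, and in fact the constant in Theorem~\ref{thm:bound} cannot be increased at all.

\begin{theorem}\label{thm:sharp}
We have
\[
 \inf_{C\in\CI\setminus\{C^+\}}\ \frac{1-s(C)}{1-\rho(C)}=\frac{\pi^2}{12}.
\]
\end{theorem}

Thanks to Theorem~\ref{thm:relax}, it is enough to exhibit smooth copulas for which $S$ is large.
For these, $S$ can be read off from the slopes of the conditional quantile curves.

\begin{lemma}\label{lem:slope}
Let $(X,Y)$ have a positive symmetric density on $\R^2$, a continuous positive marginal density $g$, and copula $C$.
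Suppose that $K(x,y):=\mathbb P(Y\le y\mid X=x)$ is continuously differentiable with $\partial_yK>0$, and that $A:=-\partial_xK/\partial_yK$ is nonnegative.
Then $C\in\CI$ and
\[
 S(C)=\E\min\Bigl\{1,\sqrt{A(X,Y)A(Y,X)}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the marginal distribution function.
Then $\partial_1C(G(x),G(y))=K(x,y)$ is decreasing in $x$, and $C\in\CI$ by symmetry.
Differentiating this identity and using symmetry once more, we find at the point $(G(x),G(y))$ that
\[
 \frac ac=A(x,y)\,\frac{g(y)}{g(x)},\qquad \frac bc=A(y,x)\,\frac{g(x)}{g(y)} .
\]
Since $C$ is absolutely continuous, $S(C)=\int\min\{1,\sqrt{ab}/c\}\dd\mu_C$, and the formula follows.
\end{proof}

\begin{example}\label{ex:gauss}
For a standard bivariate normal distribution with correlation $r\in[0,1)$, we have $K(x,y)=\Phi\bigl((y-rx)/\sqrt{1-r^2}\bigr)$, so $A=r$ and $S=r$.
The Gaussian copula is therefore a uniform limit of copulas in $\CI$ whose singular mass tends to $r$, the largest value that Theorem~\ref{thm:bound} permits.
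\end{example}

For Spearman's rho, the role of the normal law is played by the hyperbolic secant law, whose density at its $t$-quantile is $\pi^{-1}\sin\pi t$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:bound}, the infimum is at least $\pi^2/12$.
Let $p(x):=1/(\pi\cosh x)$.
For $\delta>0$, let $(X,Y)$ have density proportional to
\[
 \exp\Bigl(-\frac{(x-y)^2}{2\delta}\Bigr)\sqrt{p(x)p(y)},
\]
and denote its copula by $Q_\delta$.

We first estimate $S(Q_\delta)$.
Fix $x$ and indicate conditioning on $X=x$ by a subscript.
The conditional density of $Y$ has the form $e^{-W}$, where
\[
 W''(y)=\frac1\delta+\frac1{2\cosh^2y}.
\]
Integration by parts and differentiation under the integral sign give
\[
 \partial_yK(x,y)=\Cov_x\bigl(W'(Y),\ind_{\{Y>y\}}\bigr),\qquad
 -\partial_xK(x,y)=\frac1\delta\Cov_x\bigl(Y,\ind_{\{Y>y\}}\bigr).
\]
The functions $W'(y)-y/\delta$ and $(1/\delta+1/2)y-W'(y)$ are increasing, and increasing functions of $Y$ have nonnegative covariance.
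Hence
\begin{equation}\label{eq:A}
 (1+\delta/2)^{-1}\le A\le1 .
\end{equation}
In particular, Lemma~\ref{lem:slope} applies.
Moreover,
\[
 \E_xA(x,Y)=\frac1\delta\int_\R\Cov_x\bigl(Y,\ind_{\{Y>y\}}\bigr)\dd y=\frac{\Var_x(Y)}\delta .
\]
We have $\Cov_x(Y,W'(Y))=1$ and $\E_x[W'(Y)^2]=\E_xW''(Y)$, so the Cauchy--Schwarz inequality yields
\[
 \E_xA(x,Y)\ge\frac1{\delta\,\E_xW''(Y)}\ge1-\frac\delta2\,\E_x\frac1{\cosh^2Y}.
\]
The random variables $A_1:=A(X,Y)$ and $A_2:=A(Y,X)$ have the same law, and $|\sqrt{A_1}-\sqrt{A_2}|\le\delta/4$ by \eqref{eq:A}.
From $2\sqrt{A_1A_2}=A_1+A_2-(\sqrt{A_1}-\sqrt{A_2})^2$, we obtain
\begin{equation}\label{eq:upper}
 1-S(Q_\delta)\le\frac\delta2\,\E\frac1{\cosh^2Y}+\frac{\delta^2}{32}.
\end{equation}

Now let $\delta\to0$.
With $Z:=(Y-X)/\sqrt\delta$, the pair $(X,Z)$ has density
\[
 N_\delta^{-1}\varphi(z)\sqrt{p(x)\,p(x+\sqrt\delta z)}
\]
for a normalizing constant $N_\delta$.
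Since $|(\log p)'|\le1$, the square root lies between $p(x)e^{-\sqrt\delta|z|/2}$ and $p(x)e^{\sqrt\delta|z|/2}$.
It follows that $N_\delta\to1$, and that the marginal density $g_\delta$ satisfies $g_\delta/p\to1$ uniformly.
Using $\int_\R\cosh^{-3}x\dd x=\pi/2$, we get $\E[1/\cosh^2Y]\to1/2$, so \eqref{eq:upper} gives
\[
 \limsup_{\delta\to0}\frac{1-S(Q_\delta)}\delta\le\frac14 .
\]
The marginal distribution function $G_\delta$ satisfies $\bigl(G_\delta(x+\sqrt\delta z)-G_\delta(x)\bigr)/\sqrt\delta\to p(x)z$.
By \eqref{eq:rho} and Fatou's lemma,
\[
 \liminf_{\delta\to0}\frac{1-\rho(Q_\delta)}\delta\ge6\int_\R p(x)^3\dd x=\frac3{\pi^2}.
\]
Thus, given $\kappa>\pi^2/12$, there is $\delta>0$ with $1-S(Q_\delta)<\kappa\,(1-\rho(Q_\delta))$.
Theorem~\ref{thm:relax} provides $C_n\in\CI$ with $C_n\to Q_\delta$ uniformly and $s(C_n)\to S(Q_\delta)$.
As $\rho$ is continuous, $1-s(C_n)<\kappa\,(1-\rho(C_n))$ for large $n$.
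\end{proof}

\section{Convergence in total variation}\label{sec:tv}

We close by determining the limits at which, within $\CI$, the conclusion of Proposition~3.6 of \citet{SS} can be upgraded to total variation.

\begin{theorem}\label{thm:tv}
For $C\in\CI$, the following are equivalent:
\begin{enumerate}
 \item Every sequence $C_n\in\CI$ converging uniformly to $C$ satisfies $\|\mu_{C_n}-\mu_C\|\to0$.
 \item $S(C)=0$.
 \item $C$ is absolutely continuous, and $a_Cb_Cc_C=0$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (2) and (3) are equivalent by the definition of $S$.
The singular mass is continuous with respect to total variation.
Hence (1) forces the interval $[0,S(C)]$ of Theorem~\ref{thm:relax} to be a single point, which is (2).

Assume (3), let $C_n\to C$ uniformly in $\CI$, and write $c_n:=c_{C_n}$.
Take a compact set $B\subset\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $B$.
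For $f_n:=\chi\,(C_n-C)$, we have
\[
 \partial_{11}f_n=\chi\,(\alpha_C-\alpha_{C_n})+2\,\partial_1\chi\;\partial_1(C_n-C)+\partial_{11}\chi\;(C_n-C).
\]
By Proposition~3.6 of \citet{SS}, $\partial_1C_n\to\partial_1C$ almost everywhere.
These derivatives take values in $[0,1]$, so the last two terms tend to zero in $L^1$.
Therefore $\limsup_n\|\partial_{11}f_n\|\le2\int\chi\dd\alpha_C$, and likewise $\limsup_n\|\partial_{22}f_n\|\le2\int\chi\dd\beta_C$.
On $B$, the absolutely continuous part of $\partial_{12}f_n$ has density $c_n-c$.
We apply Proposition~\ref{prop:cz} and then shrink the support of $\chi$ to $B$.
This gives
\[
 \limsup_{n\to\infty}\lambda\bigl(B\cap\{|c_n-c|>t\}\bigr)\le\frac{2\kappa_0}t\Bigl(w\,\alpha_C(B)+\frac1w\,\beta_C(B)\Bigr)
\]
for all $t,w>0$.
If $\alpha_C(B)=0$ or $\beta_C(B)=0$, we let $w\to\infty$ or $w\to0$ and find that $c_n\to c$ in measure on $B$.

Remove from $\{a=0\}$ a Lebesgue null set carrying the singular part of $\alpha_C$.
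Every compact subset $B$ of the remainder has $\alpha_C(B)=0$.
By inner regularity, $c_n\to c$ in measure on $\{a=0\}$, and the same argument applies to $\{b=0\}$.
On $\{c=0\}$, we have $(c-c_n)^+=0$.
By (3), these three sets cover $\Omega$ up to a null set.
Hence $(c-c_n)^+\to0$ in measure, and also in $L^1$, since $(c-c_n)^+\le c$.
Finally, $\mu_C=c\lambda$ and $\mu_{C_n}\ge c_n\lambda$ are probability measures, so
\[
 \|\mu_{C_n}-\mu_C\|=2\sup_{E\text{ Borel}}\bigl(\mu_C(E)-\mu_{C_n}(E)\bigr)\le2\int_\Omega(c-c_n)^+\dd\lambda\longrightarrow0 . \qedhere
\]
\end{proof}

\begin{example}
Every checkerboard copula in $\CI$ satisfies the conditions of Theorem~\ref{thm:tv}.
By Example~\ref{ex:gauss}, no Gaussian copula with correlation in $(0,1)$ does.
The idempotents of $\CI$ are the ordinal sums of $\Pi$ \citep[Theorem~5.1]{SS}.
For these, $a=b=0$ almost everywhere, so $S=s$ equals one minus the total length of the intervals.
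They satisfy the conditions exactly when their intervals have total length one.
\end{example}

\begin{thebibliography}{99}

\bibitem[Alberti(1993)]{A}
Alberti, G., 1993. Rank one property for derivatives of functions with bounded variation. Proc. Roy. Soc. Edinburgh Sect. A 123, 239--274.

\bibitem[Andrews(1984)]{An}
Andrews, D.W.K., 1984. Non-strong mixing autoregressive processes. J. Appl. Probab. 21, 930--934.

\bibitem[Ansari and Rockel(2025)]{AR}
Ansari, J., Rockel, M., 2025. The exact region and an inequality between Chatterjee's and Spearman's rank correlations. arXiv:2506.15897.

\bibitem[Conti et~al.(2005)]{CFM}
Conti, S., Faraco, D., Maggi, F., 2005. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. Arch. Ration. Mech. Anal. 175, 287--300.

\bibitem[Durante et~al.(2015)]{DFT}
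Durante, F., Fern\'andez-S\'anchez, J., Trutschnig, W., 2015. A typical copula is singular. J. Math. Anal. Appl. 430, 517--527.

\bibitem[Durante and Papini(2009)]{DP}
Durante, F., Papini, P.L., 2009. Componentwise concave copulas and their asymmetry. Kybernetika 45, 1003--1011.

\bibitem[Garralda-Guillem(2000)]{G}
Garralda-Guillem, A.I., 2000. Structure de d\'ependance des lois de valeurs extr\^emes bivari\'ees. C. R. Acad. Sci. Paris S\'er. I Math. 330, 593--596.

\bibitem[Goffman and Serrin(1964)]{GS}
Goffman, C., Serrin, J., 1964. Sublinear functions of measures and variational integrals. Duke Math. J. 31, 159--178.

\bibitem[Massaccesi and Vittone(2019)]{MV}
Massaccesi, A., Vittone, D., 2019. An elementary proof of the rank-one theorem for BV functions. J. Eur. Math. Soc. 21, 3255--3258.

\bibitem[M\"uller and Scarsini(2001)]{MS}
M\"uller, A., Scarsini, M., 2001. Stochastic comparison of random vectors with a common copula. Math. Oper. Res. 26, 723--740.

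\bibitem[Rockel(2026)]{R}
Rockel, M., 2026. Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074.

\bibitem[Siburg and Strothmann(2021)]{SS}
Siburg, K.F., Strothmann, C., 2021. Stochastic monotonicity and the Markov product for copulas. J. Math. Anal. Appl. 503, 125348. arXiv:2012.08324.

\bibitem[Stein(1970)]{St}
Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

\bibitem[Trutschnig et~al.(2016)]{TSF}
Trutschnig, W., Schreyer, M., Fern\'andez-S\'anchez, J., 2016. Mass distributions of two-dimensional extreme-value copulas and related results. Extremes 19, 405--427.

\end{thebibliography}

\end{document}
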